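# The Price of Filtering: Tight Data Bounds for Boosters That Keep One Hypothesis per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed by a booster which, like FilterBoost, discards its examples after each round and keeps only $O(\log n)$ new bits, enough to name one of $n$ weak hypotheses. We determine the worst-case number of examples read, up to constant factors, when $n$ is at least a fixed polynomial in the other parameters. Classification with edge $\gamma$ and error $\varepsilon$ takes $\Theta(\varepsilon^{-1}\gamma^{-4}\ln n\ln(1/\varepsilon))$ reads. Conditional probability estimation with excess log loss $\varepsilon$, relative to additive logistic models of total weight $B$, takes $\Theta(B^4\varepsilon^{-3}\ln n)$ reads. In both cases, this is the sample size used by a batch learner multiplied by the number of boosting rounds.

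The lower bounds allow unlimited memory and computation within a round, arbitrary final hypotheses, and any number of passes through the dataset in a fixed order. For binary classification we give a tight tradeoff between reads and bits kept per round, and we extend the one-hypothesis bound to multiclass problems.

## 1. Introduction

A filtering booster trains each weak hypothesis on new examples from an oracle, so it need not maintain weights over a training set. Bradley and Schapire (2007) proposed FilterBoost in this setting for both classification and conditional probability estimation. Their cost comparison with batch boosting gives both methods $N$ examples, which the filtering booster divides among its $T$ rounds. When the data run out, they recommend cycling through them again, which they call recycling.

This paper shows that, in the worst case, the data cannot be divided among the rounds. On the order of $T$ rounds must each read about as many examples as a batch learner needs for the whole problem. No choice of filter, weak learner, hypothesis weights or stopping rule avoids this cost, and recycling does not reduce it. The result concerns learners which keep a short message from each round (Section 1.2), and it requires a polynomially large hypothesis space.

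Our hard problems have many relevant attributes hidden among irrelevant ones. One large sample identifies all of them, but a round has room to name only a few. The difficulty is to rule out cleverer messages and the combined effect of many small rounds, whose examples overlap when they are recycled.

Section 2 proves a general lower bound and applies it to both tasks. Section 3 treats multiclass problems. The main technical lemma and the matching algorithms are in the Appendix.

### 1.1 Boosting

Let $D$ be an unknown distribution over $X\times\{-1,+1\}$, with $X$ countable. Let $\mathcal H$ be a known set of $n$ hypotheses $h:X\to\{-1,+1\}$, and write $\pm\mathcal H$ for these hypotheses and their negations.

In *classification*, we assume edge $\gamma$: for every distribution on the support of $D$, some $h\in\pm\mathcal H$ has $\mathrm E[yh(x)]\ge2\gamma$. The goal is a classifier with error at most $\varepsilon$ under $D$.

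In *conditional probability estimation*, we compare against the models $\Pr[y\mid x]=1/(1+e^{-yF(x)})$ with $F=\sum_h\alpha_hh$ and $\sum_h|\alpha_h|\le B$. The goal is an estimate whose expected log loss is within $\varepsilon$ of the best such model.

In neither task must the output be a combination of weak hypotheses.

### 1.2 Boosting-by-Filtering with $b$ Bits per Round

We treat the booster and its weak learner as one algorithm, which knows $\mathcal H$ but not $D$. A dataset $z_1,\dots,z_N$ is drawn i.i.d. from $D$, and the oracle returns $z_1,\dots,z_N,z_1,\dots$ in order. The learner may fix any $N\le\infty$ in advance. The case $N=\infty$ is the usual filtering setting, and finite $N$ is recycling. A *read* is one oracle call.

A *$b$-bit learner* has a random seed and a *record*, initially empty. On each round it does the following.

1. It reads one or more examples, deciding adaptively when to stop.
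2. It performs any computation on these examples, the seed and the record.
3. It appends to the record the number of examples read and a $b$-bit message. It then discards the examples.

The decision to halt and the final output depend only on the seed and the record. The number of rounds is unrestricted. The learner *solves a task with $R$ reads* if, for every permitted $D$, with probability at least $2/3$ it halts within $R$ reads and meets the goal.

Throughout, $b\ge b_0\equiv\lceil\log_2(2n+1)\rceil$.

FilterBoost is a $b_0$-bit learner whenever its weak learner returns members of $\pm\mathcal H$ and keeps no state between calls. Training $h_t$ is one round, whose message names $h_t$ or says that the filter has exited. Each oracle call made to estimate the edge is a further round, whose message says whether the example was accepted and whether $h_t$ was correct. The weight $\alpha_t$ is then an exact function of the record. The same description applies to MadaBoost (Domingo and Watanabe, 2000).

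A learner which carries examples from one round to the next, or keeps a counter for every hypothesis, is outside this model unless $b$ is correspondingly large.

### 1.3 Related Work

Freund (1995) showed that boosting needs $\Omega(\gamma^{-2}\ln(1/\varepsilon))$ weak hypotheses. Larsen and Ritzert (2022) showed that the optimal batch sample size, at constant confidence, is $\Theta(d/(\varepsilon\gamma^2))$ for weak hypotheses of VC dimension $d$. Here $d\le\log_2n$. These results bound the two resources separately. We show that filtering pays their product, which to our knowledge is new even without recycling.

The closest model is that of Shamir (2014), who compresses disjoint batches of a fixed size to $b$ bits each and studies the search for one biased coordinate. Our hard distributions are versions of his hide-and-seek problem with many biased coordinates. Braverman et al. (2016) prove communication bounds for sparse mean estimation. Dagan and Shamir (2018) and Garg et al. (2026) prove multi-pass memory bounds for planted problems. These works either limit working memory or assign each example to one party. Our learners may hold enough data to solve the problem outright, and their batches may overlap.

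Our strategy of planting additional attributes is modeled on the direct product theorem of Klauck (2010), which builds on Razborov (1992). To handle overlaps we use weak regularity (Frieze and Kannan, 1999) with an entropy potential (Tao, 2006). Kelley et al. (2024) use a related decomposition for communication with overlapping inputs. Lemma 5 is a pairwise correlation argument of the kind used by Feldman et al. (2017).

The upper bounds adapt known methods: stochastic Frank–Wolfe (Hazan and Luo, 2016), and smooth boosting with logarithmically many rounds (Barak et al., 2009). We implement the latter with a moving threshold, an idea found in Holenstein (2005).

## 2. The Lower Bound

A *planted family* assigns a distribution $P_S$ to each set $S\subseteq[n]$ of relevant attributes. First a label $y$ is drawn from a law which does not depend on $S$. Then attributes $x_1,\dots,x_n$ are drawn independently, with $x_i\sim\nu^1_y$ if $i\in S$ and $x_i\sim\nu^0_y$ otherwise. These laws have full support on a finite alphabet.

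An example is *informative* if its label has $\nu_y^1\ne\nu_y^0$. Let $p>0$ be the probability of this event. Let $\chi\in(0,1]$ be an upper bound on all the divergences $\chi^2(\nu_y^1\|\nu_y^0)$. Set
$$w=\lfloor n^{1/66}\rfloor,\qquad M=\left\lfloor\frac{\ln w}{2\chi}\right\rfloor,$$
and assume $w\ge500$. The hidden set $S$ will be a uniformly random set of size $s\le w$.

The *background* of a dataset consists of all its labels and all its uninformative examples. Its law does not depend on $S$. Once a background is fixed, we write $\Pr_S$ for the conditional law of the dataset under $P_S$. An event is *local* if it is an intersection of events, each determined by a cyclic interval of the dataset containing at most $M$ informative examples.

Our main lemma says that planting many more attributes at random cannot destroy a local event, unless that event was extremely unlikely to begin with. The proof is in Appendix A.

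**Lemma 1** *Fix a background with $N\le w$, a local event $A$, and a set $S$ of size $s$. If $Z$ is a uniformly random superset of $S$ of size $w^4$, then*
$$\Pr\nolimits_S[A]\le2\,\mathrm E_Z\Pr\nolimits_Z[A]+2w^4e^{-w}.$$

Data drawn from $P_Z$ carry no information about which subset of $Z$ was $S$. To exploit this, suppose we have specified which outputs are *acceptable* for each $S$. We call the problem *$J$-selective* if, for every $Z$ of size $w^4$, each output is acceptable for at most a $w^{-J}$ fraction of the $s$-subsets of $Z$.

Call a round *long* if more than $M$ of its reads are informative, and *short* otherwise.

**Lemma 2** *Run a $b$-bit learner on $P_S$ for a random $S$ in a $J$-selective problem, and let $Rb\le w/2$. The probability that it halts within $R$ reads, has at most $\ell$ long rounds, and gives an acceptable output is at most*
$$2e^{2b\ell}w^{-J}+2w^4e^{-w/2}.$$

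**Proof.** We may assume $N\le R$. Fix the seed and the background. A record now determines which positions each round read and which rounds were long. Let $\Pi$ be the set of complete records with at most $R$ reads and at most $\ell$ long rounds. Encode each of $R$ reads by a message, a continuation mark or padding. This shows
$$|\Pi|\le(2^b+2)^R\le e^{w/2}.$$

For $\pi\in\Pi$, let $A_\pi$ be the event that the dataset agrees with every *short* round of $\pi$. That is, when started from the preceding part of $\pi$, the learner reads the stated number of examples and writes the stated message. This event is local, and it holds whenever the learner produces $\pi$.

We claim that each dataset lies in at most $e^{2b\ell}$ of the events $A_\pi$. Given a dataset in $A_\pi$, we can reconstruct $\pi$ from the index, length and message of each long round, by simulating the other rounds. Since $R^2\le n\le2^b$, the number of such lists is at most $(R^22^b+1)^\ell\le e^{2b\ell}$.

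Let $I(\pi,S)$ indicate that the output of $\pi$ is acceptable for $S$. Given $Z$, the set $S$ is a uniform $s$-subset of $Z$. Lemma 1 therefore gives
$$
\begin{aligned}
\mathrm E_S\sum_{\pi\in\Pi}\Pr\nolimits_S[A_\pi]\,I(\pi,S)
&\le2\,\mathrm E_Z\sum_{\pi\in\Pi}\Pr\nolimits_Z[A_\pi]\;\mathrm E_{S\subseteq Z}I(\pi,S)+2|\Pi|w^4e^{-w}\\
&\le2e^{2b\ell}w^{-J}+2w^4e^{-w/2}.
\end{aligned}
$$
Averaging over seeds and backgrounds completes the proof. ■

Thus a successful learner needs many long rounds, and each long round needs many reads.

**Theorem 3** *In a $J$-selective problem with $J\ge1$, suppose*
$$Rb\le\min\left\{\frac w2,\ \frac{J\ln^2w}{80\,p\chi}\right\}.$$
*Then, for random $S$, a $b$-bit learner gives an acceptable output within $R$ reads with probability at most $1/5$.*

**Proof.** By Markov's inequality, with probability at least $9/10$, at most $10pR$ of the oracle's first $R$ outputs are informative. In that case the number of long rounds is at most
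$$\frac{10pR}{M+1}\le\frac{20p\chi R}{\ln w}\le\frac{J\ln w}{4b}.$$
For this many long rounds, the bound in Lemma 2 is at most $2w^{-J/2}+2w^4e^{-w/2}\le1/10$. ■

To verify selectivity we use the following union bound. For a fixed $s$-set $S'\subseteq Z$ and a uniform $s$-set $S\subseteq Z$,
$$\Pr\big[|S\cap S'|\ge j\big]\le\binom sj\left(\frac s{w^4}\right)^j\le w^{-2j}.\tag{1}$$

Below, $C$ is a sufficiently large absolute constant, and all constants hidden by asymptotic notation are absolute. *Stumps* are the $n$ hypotheses $h_i(x)=x_i$ on $\{-1,+1\}^n$.

### 2.1 Analysis: Conditional Probability Estimation

We first show that filtering changes the dependence on the excess loss from $\varepsilon^{-2}$ to $\varepsilon^{-3}$.

**Theorem 4** *Let $B\ge1$, $\varepsilon\le10^{-5}$ and $n\ge(B/\varepsilon)^C$.*

*(a) Every $b$-bit learner which solves conditional probability estimation for stumps with $R$ reads has*
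$$R=\Omega\left(\frac{\ln n}{b}\cdot\frac{B^4\ln n}{\varepsilon^3}\right).$$
*This holds even when the additive logistic model is correct.*

*(b) For every $\mathcal H$ of size $n$, a $b_0$-bit learner solves the task with $O(B^4\varepsilon^{-3}\ln n)$ reads.*

**Proof.** Part (b) is in Appendix B. For (a), set
$$\kappa=100\varepsilon,\qquad s=\lfloor B^2/(9\kappa)\rfloor,\qquad\theta=\sqrt{\kappa/s}.$$
The assumption on $n$ gives $s\le w$. Let $y$ be uniform. Give $x_i$ mean $\theta y$ if $i\in S$, and mean zero otherwise. Then $p=1$ and $\chi=\theta^2$. The true log odds are $\ln\frac{1+\theta}{1-\theta}\sum_{i\in S}x_i$, with total weight at most $3s\theta\le B$.

Call an estimate $f(y\mid x)$ acceptable for $S$ if its excess loss under $P_S$ is at most $\varepsilon$. We show that the problem is $s$-selective.

Let $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Its square is at most both the KL divergence and the $\chi^2$ divergence. Let $P_S^X$ be the marginal of $x$, and let $U$ be uniform on $\{-1,+1\}^n$. Then
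$$\chi^2(P^X_S\|U)=\tfrac12\big[(1+\theta^2)^s+(1-\theta^2)^s\big]-1\le\cosh\kappa-1\le\kappa^2.$$
The excess loss of $f$ is $\mathrm{KL}(P_S\|P_S^X\otimes f)$. So, by the triangle inequality, an acceptable $f$ satisfies $d(P_S,U\otimes f)\le\sqrt\varepsilon+\kappa$. If $f$ is acceptable for both $S$ and $S'$, it follows that
$$d(P_S,P_{S'})\le2\sqrt\varepsilon+2\kappa<3\sqrt\varepsilon.$$

On the other hand, $d^2(P_S,P_{S'})=2(1-\tau^{|S\triangle S'|})$, where
$$\tau=\tfrac12\big(\sqrt{1+\theta}+\sqrt{1-\theta}\big)\le1-\theta^2/8.$$
If $|S\cap S'|\le s/2$, this gives $d^2\ge2(1-e^{-\kappa/8})\ge\kappa/8>9\varepsilon$. Hence any two sets for which $f$ is acceptable share more than $s/2$ elements. By (1), the problem is $s$-selective.

The second term of the minimum in Theorem 3 is now $s^2\ln^2w/(80\kappa)=\Theta(B^4\varepsilon^{-3}\ln^2n)$. For large $C$ it is less than $w/2$, so $Rb$ must exceed it. ■

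### 2.2 Analysis: Classification

For classification we make the positive class rare and the negative class uninformative. Each long round then costs a factor $1/\varepsilon$ more. The classifier must also make false positives rare, and the next lemma shows that this contributes a factor $\ln(1/\varepsilon)$.

**Lemma 5** *Let $Q_\emptyset$ and $Q_S$, for $s$-sets $S$, be distributions whose likelihood ratios $\Lambda_S=dQ_S/dQ_\emptyset$ satisfy $\mathrm E_{Q_\emptyset}[\Lambda_S\Lambda_{S'}]\le(1+\chi)^{|S\cap S'|}$. Let $E$ be an event with $Q_\emptyset(E)\le\beta$, where $0<\beta\le1/25$, and set*
$$J=\left\lfloor\frac1\chi\ln\frac1{8\beta}\right\rfloor\ge1.$$
*Then, for every $Z$ of size $w^4$, at most a $w^{-J}$ fraction of the $s$-subsets $S$ of $Z$ have $Q_S(E)\ge1/2$.*

**Proof.** Suppose these subsets form a fraction $\alpha>0$, and let $\Lambda$ be the average of their likelihood ratios. Cauchy–Schwarz gives $1/4\le\beta\,\mathrm E_{Q_\emptyset}[\Lambda^2]$. Expand the square, and apply (1) and $1+\chi\le2$ to the pairs which share more than $J$ elements:
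$$\frac1{4\beta}\le(1+\chi)^J+\frac1\alpha\sum_{j>J}2^jw^{-2j}\le\frac1{8\beta}+\frac{w^{-J}}\alpha.$$
Thus $\alpha\le8\beta w^{-J}\le w^{-J}$. ■

**Theorem 6** *Let $\varepsilon\le1/100$, $\gamma\le1/20$ and $n\ge(\varepsilon\gamma)^{-C}$. Define*
$$R^*=\frac{\ln n}{b}\cdot\frac{\ln n\,\ln(1/\varepsilon)}{\varepsilon\gamma^4}.$$

*(a) Every $b$-bit learner which solves classification for stumps needs $\Omega(R^*)$ reads. This holds even when the label is a majority vote of attributes.*

*(b) If $b_0\le b\le b_0/\gamma^2$, then for every $\mathcal H$ of size $n$, a $b$-bit learner solves classification with $O(R^*)$ reads.*

**Proof.** Part (b) is in Appendix C. For (a), set $s=w$, $\theta=4\gamma$ and $\Pr[y=+1]=4\varepsilon$. Give $x_i$ mean $\theta y$ if $i\in S$, and mean $-\theta$ otherwise. Only positive examples are informative, so $p=4\varepsilon$. The divergence for one attribute is $4\theta^2/(1-\theta^2)$, so we may take $\chi=10\theta^2$.

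Call a classifier $f$ acceptable for $S$ if its error under $P_S$ is at most $2\varepsilon$. Let $Q_S$ be the law of $x$ given $y=+1$. Then $Q_\emptyset$ is the law of $x$ given $y=-1$, whatever $S$ is. The correlation condition of Lemma 5 holds because the attributes are independent. If $f$ is acceptable for $S$, the event $E=\{f=+1\}$ has $Q_S(E)\ge1/2$ and $Q_\emptyset(E)\le4\varepsilon$. The problem is therefore $J$-selective with $J=\Theta(\gamma^{-2}\ln(1/\varepsilon))$.

It remains to enforce the edge assumption. Let $D_S$ be $P_S$ conditioned on
$$\frac1s\sum_{i\in S}yx_i\ge2\gamma.\tag{2}$$
On the support of $D_S$, the label is the majority vote of $S$. Averaging (2) shows that every distribution on this support has a stump with edge at least $\gamma$.

By Hoeffding's inequality, the total variation distance between $D_S$ and $P_S$ is at most $\zeta=e^{-2w\gamma^2}$. For large $C$, we have $\zeta\le\varepsilon$ and $w\zeta\le1/10$. So a learner which solves classification with $R\le w$ reads, when run on $P_S$, gives an acceptable output with probability at least $2/3-1/10$.

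By Theorem 3, $Rb$ must exceed the minimum of $w/2$ and
$$\frac{J\ln^2w}{80p\chi}=\Theta\left(\frac{\ln^2n\,\ln(1/\varepsilon)}{\varepsilon\gamma^4}\right).$$
For large $C$, the latter is the smaller. ■

### 2.3 Comparison with Previous Algorithms

Figure 1 compares our bounds with the batch sample sizes. In each row, the ratio of the two entries is the number of rounds used by the matching booster.

| Task | Batch sample size | Reads with $O(\log n)$ bits per round |
|---|---|---|
| Probability estimation | $O(B^2\varepsilon^{-2}\ln n)$ (Kakade et al., 2008) | $\Theta(B^4\varepsilon^{-3}\ln n)$ |
| Classification | $O(\varepsilon^{-1}\gamma^{-2}\ln n)$ (Larsen and Ritzert, 2022) | $\Theta(\varepsilon^{-1}\gamma^{-4}\ln n\ln(1/\varepsilon))$ |

*Figure 1: Worst-case costs under the assumptions of Theorems 4 and 6.*

FilterBoost's bound of $O(\varepsilon^{-1}\gamma^{-2})$ rounds, with a weak learner which minimizes training error, gives $\varepsilon^{-2}\gamma^{-4}\ln n$ reads up to logarithmic factors in $1/(\varepsilon\gamma)$. Theorem 6 shows that one factor $1/\varepsilon$ can be replaced by $\ln(1/\varepsilon)$, and that nothing more can be gained within the model.

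We can also compare with batch boosting directly. AdaBoost with a fixed step of order $\gamma$ reaches training error $\varepsilon/2$ in $T=O(\gamma^{-2}\ln(1/\varepsilon))$ rounds. It has at most $(2n)^T$ possible outputs, so $N=O(T\varepsilon^{-1}\ln n)$ examples suffice, and it reads each of them $T$ times. In the worst case, then, filtering saves at most a factor $O(\ln(1/\varepsilon))$ in reads over scanning the whole training set on every round.

### 2.4 Small Training Sets

In their experiments, Bradley and Schapire train the weak learner on $C_m\log(t+1)$ filtered examples, for a constant $C_m$. When $C_m$ is too small for the problem, the cost becomes polynomial in $n$ rather than logarithmic.

**Corollary 7** *Under the assumptions of Theorem 4, let $1\le C_m\le cB^2/\varepsilon^2$ for a small absolute constant $c$. Run FilterBoost on fresh examples, training any stateless stump learner on $\lceil C_m\ln(t+1)\rceil$ filtered examples and estimating edges from any number of filtered examples. Solving conditional probability estimation in this way requires more than $w/(2b_0)=n^{\Omega(1)}$ reads.*

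**Proof.** Use the family from Theorem 4, and suppose $Rb_0\le w/2$. For any $F$, the filter $1/(1+e^{yF(x)})$ accepts with probability $1/2$ under $P_\emptyset$. Since $\chi^2(P_S\|P_\emptyset)\le e^\kappa-1$, it accepts with probability at least $1/4$ under $P_S$.

Each training call needs at most $2C_m\ln w$ accepted examples. By a Chernoff bound, it finishes within $\lceil80C_m\ln w\rceil\le M$ reads, except with probability $w^{-2}$. So with probability at least $1-1/w$ there are no long rounds. Lemma 2 with $\ell=0$ now puts the success probability below $2/3$. ■

## 3. Multiclass Classification

Suppose there are $k$ labels and $\mathcal H$ consists of $n$ hypotheses $h:X\times Y\to\{-1,+1\}$. For an incorrect label $y'$, define
$$u_h(x,y,y')=\tfrac12\big(h(x,y)-h(x,y')\big).$$
The edge assumption is now that, for every distribution on such triples with $(x,y)$ in the support of $D$, some $h\in\pm\mathcal H$ has $\mathrm E[u_h]\ge2\gamma$. Up to the scaling of $\gamma$, this is the pseudoloss condition used by FilterBoost.M2.

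The round bound for FilterBoost.M2 is linear in $k$. The optimal number of reads grows logarithmically in $k$.

**Theorem 8** *Let $k\ge2$, $\varepsilon\le1/100$, $\gamma\le1/20$ and $n\ge(k/(\varepsilon\gamma))^C$. For some $\mathcal H$ of size $n$, every $b$-bit learner which solves multiclass classification needs*
$$\Omega\left(\frac{\ln n}b\cdot\frac{\ln n\,\ln(k/\varepsilon)}{\varepsilon\gamma^4}\right)$$
*reads. For every $\mathcal H$ of size $n$, a $b_0$-bit learner solves it with $O(\varepsilon^{-1}\gamma^{-4}\ln n\ln(k/\varepsilon))$ reads.*

**Proof.** The upper bound is in Appendix C. For the lower bound, let label $0$ have probability $1-4\varepsilon$, and let the other $k-1$ labels be equally likely. Each attribute is a vector $x_i\in\{-1,+1\}^Y$, and $h_i(x,y)=x_{i,y}$.

Set $s=w$ and $\theta=4\gamma$. Let $\nu_y$ be the product law in which coordinate $y$ has mean $\theta$ and the other coordinates have mean $-\theta$. Take $\nu_y^1=\nu_y$ and $\nu_y^0=\nu_0$. Then $p=4\varepsilon$. For $y\ne0$ the two laws differ in two coordinates, so their divergence is
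$$\left(1+\frac{4\theta^2}{1-\theta^2}\right)^2-1\le10\theta^2\equiv\chi.$$

Let $Q_S$ be $P_S$ conditioned on $y\ne0$. The correlation condition of Lemma 5 holds for each value of $y$, and hence on average. Under $Q_\emptyset$, the instance $x$ has the law of class $0$ and is independent of $y$.

If $f$ has error at most $2\varepsilon$ under $P_S$, the event $E=\{f(x)=y\}$ therefore has $Q_S(E)\ge1/2$ and $Q_\emptyset(E)\le4\varepsilon/(k-1)$. Lemma 5 gives selectivity $J=\Theta(\gamma^{-2}\ln(k/\varepsilon))$.

Finally, condition $P_S$ on $\frac1s\sum_{i\in S}u_{h_i}(x,y,y')\ge2\gamma$ for every $y'\ne y$. This enforces the edge assumption and removes probability at most $\zeta=ke^{-2w\gamma^2}$. For large $C$ we again have $\zeta\le\varepsilon$, $w\zeta\le1/10$ and $J\ln^2w/(80p\chi)\le w/2$. The last step of the proof of Theorem 6 gives the result. ■

## 4. Concluding Remarks

For large hypothesis spaces, a booster which keeps one hypothesis per round must, in the worst case, pay the batch sample size once for each round. Theorem 6 also shows how to avoid this cost in binary classification. Extracting $r$ hypotheses from each filtered sample divides the number of reads by $\Theta(r)$, for $r$ up to $\gamma^{-2}$, and no other use of the same number of bits does better.

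We leave two questions open. Our proof uses the fixed order of recycling, and we do not know whether the bounds hold when the dataset is reshuffled between passes. Also, we have not optimized the exponent $C$. It would be interesting to find the smallest hypothesis spaces on which filtering pays the full price.

## Appendix A: Proof of Lemma 1

We first prove a statement about chains of independent blocks. Entropies are in nats.

**Lemma 9** *Let $X_{j,i}$, for $j\le L\le w$ and $i\le n$, be independent finite-valued variables under a law $P$, and write $X_j=(X_{j,i})_{i\le n}$. Let $A$ be an intersection of events, each determined by at most two consecutive blocks $X_j$, and suppose $P(A)\ge e^{-w}$.*

*Let $I\subseteq[n]$ have at least $n/2$ elements. For $i\in I$, let $g_{j,i}\ge0$ be a function of $X_{j,i}$ with mean $1$ and second moment at most $w$. Then*
$$\frac1{|I|}\sum_{i\in I}\mathrm E_P\Big[\prod_{j=1}^Lg_{j,i}\;\Big|\;A\Big]\ge1-3w^{-5}.$$

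**Proof.** Set $G=w^7$, $\rho=w^{-20}$ and $\mu=P(\cdot\mid A)$. A *box* $K$ is a product of sets, one for each block. If $\mu(K)>0$, write $\mu_K=\mu(\cdot\mid K)$. The mass function of $\mu_K$ factors over consecutive pairs of blocks, so $X_1,\dots,X_L$ is a Markov chain under $\mu_K$.

*Partitioning into regular boxes:* Call $K$ *regular* if, for every $j<L$ and every set $U$,
$$\mathrm E_{\mu_K}\big|\mu_K(X_j\in U\mid X_{j+1})-\mu_K(X_j\in U)\big|\le\rho.\tag{3}$$
Start with the whole space. Whenever a box violates (3), split it according to the bit $W=\mathbf 1[X_j\in U]$. Both parts have positive mass, so the process ends.

To bound the amount of splitting, let
$$\Psi(K)=\sum_lH(X_l)-H(X_1,\dots,X_L)\ge0,$$
with entropies taken under $\mu_K$. Since $P$ is a product law, the initial value is at most $\mathrm{KL}(\mu\|P)=\ln(1/P(A))\le w$.

Conditioning on $W$ lowers both $H(X_j)$ and the joint entropy by $H(W)$. It lowers $H(X_{j+1})$ by the mutual information of $W$ and $X_{j+1}$, which is at least $2\rho^2$ by Pinsker's and Jensen's inequalities. It raises no other term. So splitting $K$ lowers the $\mu$-weighted average of $\Psi$ by at least $2\rho^2\mu(K)$.

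The same split raises the entropy of the partition by at most $\mu(K)\ln2$. The final partition therefore has entropy at most $w/(2\rho^2)$. Drawing a final box $K$ with probability $\mu(K)$, we obtain
$$\mathrm E_K\,\mathrm{KL}(\mu_K\|P)=\ln\frac1{P(A)}+\mathrm E_K\ln\frac1{\mu(K)}\le\frac w{\rho^2}.$$

Let $e_{j,i}(K)$ be the total variation distance between the laws of $X_{j,i}$ under $\mu_K$ and under $P$. Divergence from a product law is at least the sum of the marginal divergences. Pinsker's inequality thus gives $2\sum_{j,i}e_{j,i}(K)^2\le\mathrm{KL}(\mu_K\|P)$. By Cauchy–Schwarz and $n\ge w^{66}$,
$$\mathrm E_K\frac1{|I|}\sum_{i\in I}\sum_je_{j,i}(K)\le\sqrt{\frac{Lw}{2\rho^2|I|}}\le\frac{w^{21}}{\sqrt n}\le w^{-12}.\tag{4}$$

*Bounding the product on one box:* Fix a final box $K$ and an index $i\in I$. Expectations in this step are under $\mu_K$ unless marked otherwise.

We have $\mathrm E_P\min\{g_{j,i},G\}\ge1-w/G=1-w^{-6}$. Let $f_j$ be $\min\{g_{j,i},G\}$, scaled down to have mean $1$ if its mean exceeds $1$. Then $0\le f_j\le\min\{g_{j,i},G\}$, and $a_j\equiv\mathrm E[f_j]$ satisfies
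$$1-w^{-6}-Ge_{j,i}(K)\le a_j\le1.\tag{5}$$

Define
$$\phi_1=1,\qquad\phi_{j+1}=\min\big\{1,\ \mathrm E[\phi_jf_j\mid X_{j+1}]\big\},\qquad c_j=\mathrm E[\phi_jf_j]\le1.$$
Each $\phi_j$ is a function of $X_j$. By induction and the Markov property, $\phi_j\le\mathrm E[\prod_{l<j}f_l\mid X_j]$. Hence $\mathrm E[\prod_jg_{j,i}]\ge c_L$.

The function $\phi_jf_j$ takes values in $[0,G]$. Integrating (3) over its level sets gives
$$\mathrm E\big|\mathrm E[\phi_jf_j\mid X_{j+1}]-c_j\big|\le G\rho.$$
Since $c_j\le1$, truncating at $1$ cannot increase this distance, so $\mathrm E|\phi_{j+1}-c_j|\le G\rho$. Using $f_{j+1}\le G$, we get
$$c_{j+1}\ge c_ja_{j+1}-G^2\rho\ge c_j-(1-a_{j+1})-G^2\rho.$$
Starting from $c_1=a_1$ and applying (5),
$$c_L\ge1-Lw^{-6}-G\sum_je_{j,i}(K)-LG^2\rho.$$

Now average over $K$ and $i$. By (4) and the choice of $G$ and $\rho$, each of the three subtracted terms is at most $w^{-5}$. ■

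**Proof of Lemma 1.** Number the informative examples $1,\dots,N'$ in dataset order. If $N'=0$, there is nothing to prove. Otherwise, list them in the order $1,N',2,N'-1,\dots$, and cut this list into blocks of $2M$ examples, the last possibly shorter. There are at most $w$ blocks.

Cyclic neighbors are at distance at most two in the list. So any $M$ or fewer cyclically consecutive informative examples lie within two consecutive blocks, and $A$ has the form required by Lemma 9.

Let $X_{j,i}$ collect attribute $i$ of the examples in block $j$. For a set $S'$ of size at most $w^4$, take $P=\Pr_{S'}$ and $I=[n]\setminus S'$. Let $g_{j,i}$ be the likelihood ratio of the relevant law of $X_{j,i}$ to its irrelevant law. It has mean $1$ and second moment at most $(1+\chi)^{2M}\le w$. Moreover,
$$\Pr\nolimits_{S'\cup\{i\}}[A]=\mathrm E_P\Big[\mathbf 1_A\prod_jg_{j,i}\Big].$$
It follows that
$$\mathrm E_{i\notin S'}\Pr\nolimits_{S'\cup\{i\}}[A]\ge(1-3w^{-5})\Pr\nolimits_{S'}[A]-e^{-w}.$$
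Indeed, Lemma 9 gives this when $\Pr_{S'}[A]\ge e^{-w}$, and otherwise the right side is negative.

Build $Z$ from $S$ by adding $w^4-s$ random attributes one at a time. Iterating the last inequality gives
$$\mathrm E_Z\Pr\nolimits_Z[A]\ge(1-3/w)\Pr\nolimits_S[A]-w^4e^{-w},$$
and $1-3/w\ge1/2$. ■

## Appendix B: Proof of Theorem 4(b)

We run stochastic Frank–Wolfe with FilterBoost's filter. Let $F_1=0$ and $T=\lceil4B^2/\varepsilon\rceil$. On round $t$, read $m=O(B^2\varepsilon^{-2}\ln(nT))$ fresh examples, and accept each with probability $q_t=1/(1+e^{yF_t(x)})$. Record the $h_t\in\pm\mathcal H$ which maximizes the sum of $yh(x)$ over accepted examples. Then set
$$F_{t+1}=(1-\eta_t)F_t+\eta_tBh_t,\qquad\eta_t=2/(t+1).$$

By Hoeffding's inequality and a union bound, with probability at least $2/3$, all these sums divided by $m$ are within $\varepsilon/(4B)$ of their means $\mathrm E[q_tyh]$. Assume this holds, and let $F^*$ be the best model. Then $B\,\mathrm E[q_tyh_t]\ge\mathrm E[q_tyF^*]-\varepsilon/2$.

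Let $\Delta_t$ be the excess loss of $F_t$ over $F^*$. Convexity gives $\mathrm E[q_ty(F^*-F_t)]\ge\Delta_t$. The logistic loss has second derivative at most $1/4$, and $|Bh_t-F_t|\le2B$. Therefore
$$\Delta_{t+1}-\frac\varepsilon2\le(1-\eta_t)\left(\Delta_t-\frac\varepsilon2\right)+\frac{\eta_t^2B^2}2.$$
By induction, $\Delta_{T+1}\le\varepsilon/2+2B^2/(T+1)\le\varepsilon$. Since $\ln T=O(\ln n)$, the number of reads is $mT=O(B^4\varepsilon^{-3}\ln n)$. ■

## Appendix C: Proofs of the Upper Bounds in Theorems 6 and 8

*One hypothesis per round:* We describe the multiclass learner. The binary case follows by taking $h(x,y)=yh(x)$, for which $u_h=yh(x)$.

The learner maintains an offset $\lambda$, initially $\lambda_0=\lceil\ln(k/\varepsilon)\rceil$, and a list of hypotheses $h_1,h_2,\dots$, initially empty. Define
$$v(x,y,y')=\exp\Big(-\lambda-\gamma\sum_ju_{h_j}(x,y,y')\Big),\qquad V(x,y)=\sum_{y'\ne y}v(x,y,y').$$
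Given $(x,y)$, the filter returns the triple $(x,y,y')$ with probability $v/(1+V)$, and rejects with the remaining probability $1/(1+V)$. Write $p_t=\mathrm E[V/(1+V)]$ for its acceptance probability on round $t$.

Let $T=\lceil9(1+\lambda_0)/\gamma^2\rceil$. On each round, the learner filters $m=O(\varepsilon^{-1}\gamma^{-2}\ln(nT))$ fresh examples and takes one of two steps.

1. If fewer than $3\varepsilon m/8$ are accepted, it lowers $\lambda$ by one. If $\lambda$ is already zero, it instead halts and predicts $\arg\max_y\sum_jh_j(x,y)$.
2. Otherwise, it appends the $h\in\pm\mathcal H$ with the largest mean of $u_h$ on the accepted triples.

There are at most $2n+1$ possible messages. By Chernoff and Hoeffding bounds, with probability at least $2/3$ the following hold throughout the first $T$ rounds. Step 1 occurs only when $p_t\le\varepsilon/2$. Step 2 occurs only when $p_t\ge\varepsilon/4$, and all its empirical means are within $\gamma/4$ of their expectations. In particular, the chosen $u_h$ has mean at least $3\gamma/2$ under the filtered distribution.

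Consider the potential $\Phi=\mathrm E[\ln(1+V)]\ge0$, which is initially at most $\varepsilon$. By $\ln(1+z)\le z$, step 1 raises it by at most $(e-1)p_t\le\varepsilon$. Using also $e^{-z}\le1-z+z^2$ for $|z|\le1$, step 2 changes it by at most
$$\mathrm E\left[\sum_{y'\ne y}\frac v{1+V}\big(e^{-\gamma u_h}-1\big)\right]\le p_t\left(-\frac32\gamma^2+\gamma^2\right)\le-\frac{\varepsilon\gamma^2}8.$$
The offset is lowered at most $\lambda_0$ times, so step 2 occurs at most $8(1+\lambda_0)/\gamma^2$ times. The learner thus halts within $T$ rounds.

When it halts, $\lambda=0$, so every misclassified example has $V\ge1$. As in the analysis of FilterBoost, the error is then at most $2p_t\le\varepsilon$. The number of reads is
$$mT=O\left(\frac{\ln(nT)\ln(k/\varepsilon)}{\varepsilon\gamma^4}\right).\tag{6}$$
Since $\ln T=O(\ln n)$, this proves the upper bound in Theorem 8.

*Longer messages:* For Theorem 6(b), let $r$ be the largest odd integer at most $\min\{b/b_0,\,1/(4\gamma^2)\}$, so that $r=\Theta(b/b_0)$. Let $\mathcal H'$ consist of the majority votes of $r$-tuples from $\pm\mathcal H$. This class is closed under negation and has at most $(2n)^r$ members. The learner above, run on $\mathcal H'$, therefore needs at most $(2n)^r+1\le2^b$ messages.

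By the minimax theorem, some distribution on $\pm\mathcal H$ has $\mathrm E_h[yh(x)]\ge2\gamma$ at every point in the support of $D$. Let $\psi(a)$ be the expected majority of $r$ independent signs with mean $a$. Then $\psi$ is increasing, $\psi(0)=0$, and for $0\le a\le2\gamma\le r^{-1/2}$,
$$\psi'(a)=r\binom{r-1}{(r-1)/2}2^{-(r-1)}(1-a^2)^{(r-1)/2}=\Omega(\sqrt r).$$
So the majority of $r$ independent draws has expected margin $\Omega(\gamma\sqrt r)$ at every point of the support. By averaging, $\mathcal H'$ satisfies the edge assumption with edge $\Omega(\gamma\sqrt r)$.

Applying (6) to $\mathcal H'$ bounds the number of reads by
$$O\left(\frac{r\ln n\,\ln(1/\varepsilon)}{\varepsilon\gamma^4r^2}\right)=O(R^*).$$
This bound concerns reads only; the search over $\mathcal H'$ is exhaustive. ■
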